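# The exact regret exponent of decentralized learning in average-reward stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal regret rate for one player who learns an arbitrary finite zero-sum stochastic game with average reward against an arbitrary opponent. We assume no communication, no mixing and no bias function. Our algorithm is model-free, never observes the opponent's actions, and takes a budget $R$ as input. If a player who *knows* the game can keep the regret below $R$ with probability $1/2$, the algorithm keeps it below $\tilde O(S^3A^2R)$ with high probability, where $S$ and $A$ count the states and the learner's actions. We show that every game has a rational regret exponent, shared by the informed player and the learner, and that these exponents are dense in $[1/2,1]$. Over games with $S\ge2$ states, the largest exponent is exactly $1-2^{1-S}$, both in expectation and with high probability. In communicating games the regret is $\tilde O(\sqrt T)$. The algorithm is not computationally efficient when $S$ or $A$ is large.

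## 1 Introduction

In a zero-sum stochastic game [1], two players repeatedly choose actions that determine a reward and the next state. In decentralized learning, the learner controls one player, does not know the game, and faces an opponent who may behave arbitrarily. Its regret is the amount by which its total reward over $T$ steps falls short of $T$ times the value of the game.

Regret bounds for the average-reward criterion rest on structural assumptions. The standard one is that the learner can reach every state whatever stationary policy the opponent uses [2, 3, 4]. Under this assumption, Cravic, Gast and Gaujal [4] gave a model-free algorithm with regret of order $T^{2/3}$ in expectation and $T^{3/4}$ with high probability. They asked whether this gap is real, whether a model-free algorithm can reach $\sqrt T$, and whether the opponent's actions must be observed.

Their analysis approximates the game by a discounted one, and the assumption keeps the span of the discounted value bounded. In a finite Markov decision process with constant optimal gain, this span is automatically bounded. In a game with constant value, it can diverge, and even a player who knows the game may suffer polynomial regret. This raises two further questions. What is the optimal rate in a general stochastic game, and how much of it is due to learning?

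### 1.1 Our contribution

Let $R^*(T)$ be the smallest regret that an informed player can guarantee with probability $1/2$, from every initial state and at all times up to $T$. The informed player knows the game and sees the opponent's past actions.

1. **Learning costs only a factor $\tilde O(S^3A^2)$, in every game** (Theorem 1). Given a budget $R>R^*(T)$, our Decentralized Certificate Search (DeCS) has regret $\tilde O(S^3A^2R)$ with high probability.
2. **The worst exponent with $S$ states is $1-2^{1-S}$** (Theorem 2). If all nonzero transition probabilities are at least $p$, then $R^*(T)=O((AT/p)^{1-2^{1-S}})$. A matching lower bound holds in expectation, in a known game with constant value.
3. **Every game has its own exponent** (Theorem 3). We have $R^*(T)=\Theta(T^\alpha)$ for a rational $\alpha$. These exponents are dense in $[1/2,1]$, whereas finite partial monitoring has only four [5].

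In the setting of [4], DeCS has regret $\tilde O(\sqrt T)$ with high probability, without a model and without observing the opponent (Corollary 2).

The main tool is an exponential form of the Bellman inequality, whose solutions we call *certificates*. The usual route takes an $\epsilon$-approximate bias $h$ and pays $\epsilon T+\sqrt{sp(h)\,T}$. In the worst case this gives the exponent $1-1/(2^{S-1}+1)$, for example $2/3$ instead of $1/2$ with two states. Certificates avoid this loss because they characterize $R^*(T)$ up to an absolute constant. A false certificate can also be refuted during play at a cost of order $R$, up to polynomial and logarithmic factors.

*Outline.* Section 2 defines the model and the certificates. Section 3 describes the algorithm. Section 4 states the results and derives the theorems from lemmas proved in Section 5. The Appendix contains the remaining proofs.

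### 1.2 Related work

**Average-reward learning.** In communicating games, UCSG [2] has regret $\tilde O(T^{2/3})$, and PSRL-ZSG [3] has Bayesian regret $\tilde O(\sqrt T)$. Both are model-based. Like the algorithm of [4], they observe the opponent's actions.

**Unobserved opponents.** In episodic games, Tian et al. [6] obtained regret $\tilde O(K^{2/3})$ over $K$ episodes. Liu et al. [7] recently obtained $\tilde O(\sqrt K)$. There the span is at most the episode length, so the exponents above $1/2$ studied here do not arise.

**Known games.** Bewley and Kohlberg [8] proved that discounted values have Puiseux expansions. General bounds on the convergence rate have exponents that depend on the numbers of actions [9]. Our rationality proof follows their method, in the o-minimal form of [10]. Bounding a potential through the gaps between its sorted entries is an idea of Boros et al. [11]. Games that force repeated squaring of probabilities appear in [12, 13], and our lower bound is of this kind. To our knowledge, the sharp exponent $1-2^{1-S}$ is new even for known games.

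**Techniques.** Exponential Bellman equations come from risk-sensitive control [14]. We search for mixed actions by the classical center-of-gravity method. The search for potentials is inspired by the balanced points of Chen, Li and Yannakakis [15], and the point we use is a tropical median [16].

## 2 Preliminaries

### 2.1 Stochastic game model and notations

A game is a tuple $(\mathcal S,\mathcal A,\mathcal B,r,P)$. The three sets are finite, with sizes $S\ge2$, $A\ge2$ and $B\ge1$. At step $t$, in state $s_t$, the learner and the opponent simultaneously choose $a_t$ and $b_t$. The learner receives $r_t=r(s_t,a_t,b_t)\in[0,1]$, and $s_{t+1}$ is drawn from $P(\cdot\mid s_t,a_t,b_t)$.

The learner knows $\mathcal S$, $\mathcal A$ and the horizon $T\ge2$. It observes only the states, its own actions and its rewards. The opponent knows the game, the algorithm and the whole past. An *informed* player takes the learner's role, but knows the game and also observes past values of $b_t$.

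We write $\Delta_{\mathcal A}$ for the simplex of mixed actions and $sp(h)=\max h-\min h$. The symbol $\mathbb E_{s,x,b}$ denotes expectation over $a\sim x$ and $s'\sim P(\cdot\mid s,a,b)$, with $r=r(s,a,b)$.

### 2.2 Average reward and game structure

Let $V_\gamma$ be the unnormalized discounted value and $V_n$ the value of the $n$-step game. By [8], the limits
$$v(s)=\lim_{\gamma\to1}(1-\gamma)V_\gamma(s)=\lim_{n\to\infty}V_n(s)/n$$
exist and agree. We set $J^*=\min_s v(s)$, the best rate that can be approached from every initial state. When $v$ is constant, this is the benchmark of [2, 3, 4].

No learner can compete with $v(s_1)$ in all games, since its first move may be a blind choice between two absorbing states. Corollary 1 will, however, replace $J^*$ by the smallest value among the states actually visited.

### 2.3 Learning objective

For a rate $J$, define
$$\mathrm{Reg}_J(n)=\sum_{t=1}^n(J-r_t),\qquad \overline{\mathrm{Reg}}_J(T)=\max_{0\le n\le T}\mathrm{Reg}_J(n).$$
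We omit the subscript when $J=J^*$.

**Definition 1.** A rate $J\le1$ is *$(R,T)$-sustainable* if, from every initial state, the informed player has a strategy with $\Pr(\overline{\mathrm{Reg}}_J(T)>R)\le1/2$ against every opponent. We set
$$R^*(T)=\inf\{R\ge1: J^*\text{ is }(R,T)\text{-sustainable}\}.$$

Every $J\le1$ is $(T,T)$-sustainable. Every learning algorithm is also a strategy for the informed player. So if $1\le R<R^*(T)$, every algorithm has $\overline{\mathrm{Reg}}(T)>R$ with probability above $1/2$, for some initial state and opponent.

### 2.4 Certificates

**Definition 2.** Let $\lambda>0$ and $h\in\mathbb R^{\mathcal S}$. A mixed action $x$ is *safe at $s$ for $(J,\lambda,h)$* if
$$\mathbb E_{s,x,b}\Big[e^{-\lambda\,(r-J+h(s')-h(s))}\Big]\le1\qquad\text{for all }b\in\mathcal B.\tag{1}$$
The potential $h$ is a *$(J,\lambda)$-certificate* if every state has a safe mixed action.

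Safety is preserved when $J$ decreases or the increments $h(s')-h(s)$ increase. By Jensen's inequality, it is also preserved when $\lambda$ decreases.

**Lemma 1.** *Let $J\le1$.*

*(i) If $\epsilon\ge0$ and $h$ is a $(J-\epsilon,\lambda)$-certificate, then $J$ is $(R,T)$-sustainable for $R=\epsilon T+sp(h)+1/\lambda$. The informed player can also ensure $\mathbb E[\mathrm{Reg}_J(T)]\le\epsilon T+sp(h)$.*

*(ii) If $R\ge1$ and $J$ is $(R,T)$-sustainable, there is a $\big(J-\frac{5R}{T},\frac1{8R}\big)$-certificate of span at most $26R$.*

### 2.5 Geometric tools

We use two classical facts about a convex body $K$ of dimension $d$ with centroid $\mu$.

- A half-space that does not contain $\mu$ contains at most a fraction $1-1/e$ of the volume of $K$ (Grünbaum [17]).
- For every $x\in K$, the point $\mu-(x-\mu)/d$ lies in $K$ (Minkowski and Radon, see [18]).

For a body $K\subseteq\Delta_{\mathcal A}$ of dimension $A-1$, the second fact gives
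$$x(a)\le A\,\mu(a)\qquad\text{for all }x\in K,\ a\in\mathcal A.\tag{2}$$
We normalize volumes so that $\mathrm{vol}(\Delta_{\mathcal A})=1$.

**Lemma 2.** *Every finite nonempty set $\mathcal C\subseteq[0,M]^{\mathcal S}$ has a* center*: a vector $h$ with $sp(h)\le M$ such that, for every state $s$, at least $|\mathcal C|/S$ elements $g\in\mathcal C$ satisfy $s\in\arg\max(g-h)$.*

## 3 The DeCS algorithm

The inputs are $T$, a budget $R\in[1,T]$ and a confidence level $\delta\in(0,1)$. Set
$$\lambda=\frac1{8R},\qquad \xi=\frac1{240T},\qquad L=8AR\log\frac{AT}\delta,$$
$$n_1=\lceil3A\log(240T)\rceil,\qquad n_2=\lceil S^2\log(27T^2)\rceil,\qquad W=n_2\big(Sn_1(L+27R)+26R\big).$$
Let $\mathcal H$ be the set of vectors in $[0,26R]^{\mathcal S}$ whose entries are multiples of $1/T$. Then $|\mathcal H|\le(27T^2)^S$.

The procedure Test tries to earn a target rate $\theta$. It guesses a certificate $h$ and a safe action at each state. A loss at a state eliminates a constant fraction of the candidate actions there. When too few remain, the procedure eliminates at least a fraction $1/S$ of the candidate certificates.

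> **Procedure Test($\theta$)**
>
> Set $\mathcal C\leftarrow\mathcal H$. While $\mathcal C\ne\emptyset$, play the following *phase*.
>
> 1. Let $h$ be a center of $\mathcal C$. For every state $s$, set $K_s\leftarrow\Delta_{\mathcal A}$ and $Z_s\leftarrow0\in\mathbb R^{\mathcal A}$.
> 2. Let $s=s_t$ and let $\mu$ be the centroid of $K_s$. Play $a_t\sim\mu$ and observe $r_t$ and $s_{t+1}$.
> 3. Set $z_t=r_t-\theta+h(s_{t+1})-h(s)$ and add $z_t/\mu(a_t)$ to $Z_s(a_t)$.
> 4. If $\langle\mu,Z_s\rangle<-L$, make a *cut*: set $K_s\leftarrow\{x\in K_s:\langle x,Z_s\rangle\ge-L\}$, then $Z_s\leftarrow0$.
> 5. If $\mathrm{vol}(K_s)\ge\xi^{A-1}$, return to line 2 for the next step. Otherwise, remove from $\mathcal C$ every $g$ with $s\in\arg\max(g-h)$ and end the phase.
>
> When $\mathcal C$ is empty, declare $\theta$ *refuted* and stop.

The main loop keeps an upper estimate $U$ of the attainable rate. Binary search on this rate would fail, because a weak opponent can let a false target survive. Instead, each refutation lowers $U$ just enough to pay for the test that produced it.

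> **Algorithm DeCS($T,R,\delta$)**
>
> Set $U\leftarrow1$ and play step 1 arbitrarily. For $k=0,1,\dots$, *epoch* $k$ consists of steps $2^k+1,\dots,\min(2^{k+1},T)$. During epoch $k$:
>
> 1. Start a fresh copy of Test($U-W/2^k$).
> 2. If it refutes its target, set $U\leftarrow U-W/2^k$ and return to line 1.
>
> A test still running at the end of the epoch is abandoned.

## 4 Theoretical guarantees

### 4.1 Main results: regret guarantees

**Theorem 1.** *There is an absolute constant $C$ such that the following holds in every game. If $R\in[1,T]$ and $J$ is $(R,T)$-sustainable, then from every initial state and against every opponent, DeCS satisfies*
$$\overline{\mathrm{Reg}}_J(T)\le C\,S^3A^2R\,\log^4(AT/\delta)$$
*with probability at least $1-\delta$.*

The algorithm does not know $J$, and the bound does not depend on $B$. With $R=\min(T,2R^*(T))$, the bound is optimal for the given game up to the factor $\tilde O(S^3A^2)$, in the sense of Section 2.3.

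The next two theorems describe $R^*(T)$. Write $\alpha_S=1-2^{1-S}$.

**Theorem 2.** *(a) If all nonzero transition probabilities are at least $p$, then $J^*$ is $(R,T)$-sustainable for*
$$R=\min\{T,\ 9\,(2AT/p)^{\alpha_S}\}.$$

*(b) For all $S,A\ge2$ and $p\in(0,\frac12]\cup\{1\}$, there is such a game, with $B=A$ and $v\equiv1$, that has the following property. For every $T$ there is a stationary opponent against which every strategy, even an informed one, started from state 1 has*
$$\mathbb E[\mathrm{Reg}(T)]\ge\min\Big\{\frac T2,\ \Big(\frac{(A-1)T}{2p}\Big)^{\alpha_S}\Big\}-1.$$

**Theorem 3.** *Every game has a rational number $\alpha\in[0,\alpha_S]$ such that $R^*(T)=\Theta(T^\alpha)$, with constants depending on the game. The game of Theorem 2(b) has $\alpha=\alpha_S$. For every dyadic rational $\kappa\in(0,1]$, some game has $\alpha=1/(1+\kappa)$.*

Theorems 1 and 2 identify the minimax rate for fixed $S$, $A$ and $p$ as
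$$\tilde\Theta\big(T^{\,1-2^{1-S}}\big).$$
This holds with high probability and, taking $\delta=1/T$, in expectation. The exponents for $2,3,4$ states are $1/2$, $3/4$ and $7/8$. If $p$ is unknown, the choice $p=1/\log T$ is valid in each fixed game once $T$ is large.

The benchmark can be strengthened at the same rate, so that bad states matter only if they are visited.

**Corollary 1.** *Run DeCS with the budget $R$ of Theorem 2(a) and confidence level $2^{-S}\delta$. With probability at least $1-\delta$, for all $n\le T$,*
$$\sum_{t=1}^n r_t\ \ge\ n\min_{t\le n}v(s_t)-C\,S^3A^2R\log^4(2^SAT/\delta).$$

For the next corollary, say that the game has a *bias of span at most $D$* if there are $h^*\in[0,D]^{\mathcal S}$ and mixed actions $\mu^*_s$ with
$$\mathbb E_{s,\mu_s^*,b}[r+h^*(s')]\ge J^*+h^*(s)\qquad\text{for all }s,b.$$
Under the communicating assumption of [4], this holds with $D$ equal to the diameter [2, Theorem E.1].

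**Corollary 2.** *If the game has a bias of span at most $D$, with $D\ge1$, then DeCS with $R=\min(T,6\sqrt{DT})$ has regret $\tilde O(S^3A^2\sqrt{DT})$ with high probability.*

The budget cannot be dropped from Theorem 1. Suppose one action pays $1/2$ and stays put. A second action pays $0$ and, with probability $q$, leads to an absorbing state of reward $1$. Then $R^*(T)=1$ if $q=0$, and $R^*(T)=O(\sqrt T)$ if $q=T^{-1/2}$. A learner with regret $o(\sqrt T)$ in the first game tries the second action $o(\sqrt T)$ times, so it has linear regret in the second game.

### 4.2 Computational complexity

DeCS keeps no estimate of $r$ or $P$. Its state is described by the cuts and eliminations of the current test, which take $O((S^3+SA^2)\log T)$ numbers. A step without a cut takes $O(A)$ operations.

The updates are expensive. A direct computation of a center enumerates $T^{O(S)}$ grid points, and we use exact centroids in dimension $A-1$. We claim polynomially many arithmetic operations only for fixed $S$ and $A$.

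### 4.3 Proof of Theorem 1

The proof uses two properties of the tests, proved in Section 5.

**Lemma 3.** *Over any initial segment of a call to Test($\theta$) with $\theta\le1$, we have $\sum_t(\theta-r_t)\le W$.*

**Lemma 4.** *If $J$ is $(R,T)$-sustainable, then with probability at least $1-\delta$, DeCS never refutes a target $\theta\le J-7R/T$.*

Let $U_n$ be the value of $U$ after step $n$, and set $\Phi_n=nU_n-\sum_{t\le n}r_t$. Then $\Phi_1\le1$.

Consider epoch $k$. By Lemma 3, a test that has lasted $\tau$ steps has increased $\Phi$ by at most $\tau W/2^k+W$. A refutation at time $n>2^k$ decreases $\Phi$ by $nW/2^k\ge W$. The durations in the epoch sum to at most $2^k$, and every test except the last ends in a refutation. Hence any initial segment of an epoch increases $\Phi$ by at most $2W$. It follows that
$$\Phi_n\le1+2W\lceil\log_2T\rceil\qquad\text{for all }n\le T.$$

The value $U_n$ is either $1$ or a refuted target. On the event of Lemma 4 we therefore have $U_n\ge J-7R/T$, and so $\mathrm{Reg}_J(n)\le\Phi_n+7R$. Since $W=O(S^3A^2R\log^3(AT/\delta))$, the theorem follows. ∎

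### 4.4 Proof of Theorem 2

#### 4.4.1 Upper bound

Let $N=2^{S-1}$, so that $\alpha_S=1-1/N$. The main step is the following lemma.

**Lemma 5.** *Let $\epsilon\in(0,1]$, $c=2A/(p\epsilon)$ and $\lambda=c^{-(N-1)}$. There is a $(J^*-6\epsilon,\lambda)$-certificate of span at most $2/\lambda$.*

Choose $c=(2AT/p)^{1/N}$ and $\epsilon=2A/(pc)$. Then $\epsilon T=c^{N-1}=(2AT/p)^{\alpha_S}$. If $\epsilon>1$, the stated budget is $T$ and there is nothing to prove. Otherwise, Lemma 1(i) gives sustainability with budget $6\epsilon T+3/\lambda=9c^{N-1}$.

#### 4.4.2 Lower bound

The states are $1,\dots,S$, and both players have actions $0,\dots,A-1$. State $S$ is absorbing with reward $1$. In a state $j<S$:

- The pair $(0,0)$ pays $1$ and leaves the state unchanged.
- A pair $(a,a)$ with $a\ne0$ pays $0$. It climbs to $j+1$ with probability $p$ and otherwise falls to state $1$.
- Every other pair pays $0$ and falls to state $1$.

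Put $\pi=p/(A-1)$. For $c\ge1$, let $d_1=1$ and $d_{j+1}=cd_j^2$, so that $d_S=c^{N-1}$. Define
$$\zeta_t=(1-r_t)+d_{s_t}-d_{s_{t+1}}.$$
In state $j<S$, this equals $0$ for the pair $(0,0)$, $d_j$ after a fall, and $d_j-(d_{j+1}-1)$ after a climb.

Let $\epsilon\le1/2$. Suppose that one of the players uses a uniformly random nonzero action with probability $\epsilon/d_j$, and action $0$ otherwise. Then
$$\mathbb E[\zeta_t]=\begin{cases}\epsilon&\text{if the other player uses }0,\\[2pt] d_j-\dfrac{\epsilon\pi}{d_j}(d_{j+1}-1)&\text{otherwise.}\end{cases}\tag{3}$$

*The value is 1.* Let the learner use this strategy with $c=1+1/(\pi\epsilon)$. The second line of (3) is then at most $0$. So the expected total of $1-r_t$ over $n$ steps is at most $\epsilon n+d_S$, from any state. Since $\epsilon$ is arbitrary, $v\equiv1$.

*The regret is large.* Let $M=(T/(2\pi))^{\alpha_S}$. Let the opponent use this strategy with
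$$\epsilon=\min(1/2,\ M/T),\qquad c=1/(2\pi\epsilon)\ge1.$$
The second line of (3) is now at least $d_j/2\ge\epsilon$. Also $c\ge(T/(2\pi))^{1/N}$, so $d_S\ge M$.

Let $\tau\le T$ be the number of steps played outside state $S$. Either $\tau=T$ or $s_{\tau+1}=S$. Therefore
$$\mathbb E[\mathrm{Reg}(T)]=\mathbb E\Big[\sum_{t\le\tau}\zeta_t+d_{s_{\tau+1}}\Big]-1\ \ge\ \mathbb E[\epsilon\tau+d_{s_{\tau+1}}]-1\ \ge\ \min(\epsilon T,d_S)-1.$$
This is at least $\min(T/2,M)-1$. ∎

### 4.5 Proof of Theorem 3

For $\lambda\in(0,1]$, let $\varepsilon(\lambda)$ be the least $\epsilon\ge0$ for which there is a $(J^*-\epsilon,\lambda)$-certificate of span at most $4/\lambda$. Taking $h=0$ shows that $\epsilon=1$ is feasible, and the minimum exists by compactness. The function $\varepsilon$ is nondecreasing.

Lemma 1(i) gives $R^*(T)\le\varepsilon(\lambda)T+5/\lambda$ for every $\lambda\in(0,1]$. Lemma 1(ii) gives $\varepsilon(1/(8R))\le5R/T$ for every $R>R^*(T)$. Hence
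$$\frac{R^*(T)}{5}\ \le\ \inf_{0<\lambda\le1}\Big(\varepsilon(\lambda)T+\frac1\lambda\Big)\ \le\ 13R^*(T).\tag{4}$$

Write (1) in the variables $u=e^{-\lambda h}$, normalized to lie in $[1,e^4]^{\mathcal S}$. The conditions then involve only polynomials and the exponential function on $[-2,1]$. So $\varepsilon$ is definable in the real field with restricted analytic functions. By [19], such a function either vanishes near $0$ or is asymptotic to $c\lambda^\kappa$ with $c\neq0$ and $\kappa$ rational.

In the first case, (4) gives $\alpha=0$. In the second case, boundedness and monotonicity give $\kappa\ge0$ and $\varepsilon(\lambda)=\Theta(\lambda^\kappa)$ on $(0,1]$. Then (4) gives $\alpha=1/(1+\kappa)$. Theorem 2(a) shows that $\alpha\le\alpha_S$.

By the two parts of Lemma 1, the informed player can ensure expected regret at most $31R$ for every $R>R^*(T)$. So the game of Theorem 2(b) has $\alpha=\alpha_S$. The last claim follows from (4) and the next lemma, proved in the Appendix.

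**Lemma 6.** *For every dyadic rational $\kappa\in(0,1]$, there is a game with $\varepsilon(\lambda)=\Theta(\lambda^\kappa)$.* ∎

## 5 Proofs of main lemmas

### 5.1 Proof of Lemma 1

**(i)** Play a safe action at every state, and let $z_t=r_t-J+\epsilon+h(s_{t+1})-h(s_t)$. For $n\le T$,
$$\mathrm{Reg}_J(n)\le\epsilon T+sp(h)-\sum_{t\le n}z_t.$$
By (1), the process $\exp(-\lambda\sum_{t\le n}z_t)$ is a nonnegative supermartingale. By Ville's maximal inequality, it ever exceeds $e$ with probability at most $1/e<1/2$. This proves sustainability. Jensen's inequality applied to (1) gives $\mathbb E[z_t]\ge0$, which proves the bound in expectation.

**(ii)** Let $\lambda=1/(8R)$, $J'=J-5R/T$ and $Y_n=\mathrm{Reg}_{J'}(n)$.

The informed player plays forever in rounds. In each round it follows the strategy of Definition 1 for the current state. The round ends when its own regret against $J$ exceeds $R$, or after $T$ steps.

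During a round, $Y$ never exceeds its starting value by more than $R+1\le2R$. With conditional probability at least $1/2$, the round lasts $T$ steps and changes $Y$ by at most $R-5R=-4R$. So each round multiplies $e^{\lambda Y}$ by a factor whose conditional mean is at most $\frac12(e^{1/4}+e^{-1/2})<0.95$. Against every opponent,
$$\mathbb E\Big[\sup_{n\ge0}e^{\lambda Y_n}\Big]\le e^{1/4}\sum_{k\ge0}0.95^k\le e^{13/4}.\tag{5}$$

Define the monotone continuous operator
$$\mathcal Tu(s)=\min_{x\in\Delta_{\mathcal A}}\max_{b}\ \mathbb E_{s,x,b}\big[e^{\lambda(J'-r)}u(s')\big].$$
Set $u_0=1$ and $u_{n+1}=\max(1,\mathcal Tu_n)$.

We claim that, from state $s$, the opponent can ensure $\mathbb E[\max_{0\le k\le n}e^{\lambda Y_k}]\ge u_n(s)$ against every strategy. This is clear for $n=0$. For $n+1$, the opponent first plays an optimal mixed action in the matrix game defining $\mathcal Tu_n(s)$, and then follows the strategy for $n$. The maximum is always at least $1$. By the minimax theorem, its expectation is also at least $\mathbb E[e^{\lambda Y_1}u_n(s_2)]\ge\mathcal Tu_n(s)$. This proves the claim.

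By (5), the nondecreasing sequence $u_n$ converges to some $u\in[1,e^{13/4}]^{\mathcal S}$, and $\mathcal Tu\le u$. Thus $h=-\lambda^{-1}\log u$ is a $(J',\lambda)$-certificate of span at most $8R\cdot\frac{13}4=26R$. ∎

### 5.2 Proof of Lemma 2

Consider
$$F(h)=\frac1{|\mathcal C|}\sum_{g\in\mathcal C}\max_s\,(g-h)(s)+\frac1S\sum_sh(s).$$
This function is continuous, is invariant under adding a constant to $h$, and satisfies $F(h)\ge sp(h)/S$. So it has a minimizer $h$.

Let $f_s$ be the fraction of $g\in\mathcal C$ with $s\in\arg\max(g-h)$. Lowering $h(s)$ by a small $\eta>0$ changes $F$ by $\eta(f_s-1/S)$. Hence $f_s\ge1/S$.

In particular, each $s$ maximizes $g-h$ for some $g\in\mathcal C$. For this $g$ and every $s'$, we have $h(s)-h(s')\le g(s)-g(s')\le M$. ∎

### 5.3 Proof of Lemma 3

Within a phase, the cuts at a state $s$ divide the visits to $s$ into *runs*. During a run, the centroid $\mu$ is fixed and $\langle\mu,Z_s\rangle$ is the sum of the $z_t$ so far. Since $sp(h)\le26R$ and $\theta\le1$, each $z_t\ge-27R$. So the sum over any initial segment of a run is at least $-L-27R$.

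A cut keeps a half-space that excludes the centroid, or keeps nothing. It therefore multiplies $\mathrm{vol}(K_s)$ by at most $1-1/e$. As $(1-1/e)^{n_1}<\xi^{A-1}$, each state has at most $n_1$ runs in a phase. The increments of $h$ telescope, so over any initial segment of a phase,
$$\sum_t(\theta-r_t)\le-\sum_tz_t+sp(h)\le Sn_1(L+27R)+26R.$$

By Lemma 2, each completed phase removes at least a fraction $1/S$ of $\mathcal C$. As $(1-1/S)^{n_2}|\mathcal H|<1$, a test has at most $n_2$ phases. ∎

### 5.4 Proof of Lemma 4

**A robust certificate on the grid.** Take the certificate of Lemma 1(ii), with safe actions $\mu_s^*$. Shift it into $[0,26R]^{\mathcal S}$ and round it down to $g^*\in\mathcal H$. The increments change by at most $1/T\le R/T$, so $\mu^*_s$ is safe at $s$ for $(J-6R/T,\lambda,g^*)$.

For these parameters, the exponential in (1) is at most $e^{27/8}<30$. Let $x_{s,a}=(1-\xi)\mu_s^*+\xi\,\mathbf 1_a$. With this mixed action, the expectation in (1) is at most $1+30\xi\le e^{\lambda R/T}$. So every $x_{s,a}$ is safe at $s$ for $(J-7R/T,\lambda,g^*)$. For fixed $s$, the convex hull of these $A$ points has volume $\xi^{A-1}$.

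**Safe actions survive.** Call a run at $s$ *protected* if its test has $\theta\le J-7R/T$ and its phase has $s\in\arg\max(g^*-h)$. This is determined when the run starts. In a protected run,
$$h(s')-h(s)\ge g^*(s')-g^*(s)\qquad\text{for all }s',$$
so every $x_{s,a}$ is safe at $s$ for $(\theta,\lambda,h)$.

Fix $x=x_{s,a}$, and suppose that $x\in K_s$ at the start of a protected run. By (2), the weight $w_t=x(a_t)/(A\mu(a_t))$ lies in $[0,1]$. Condition on the past and on $b_t$. By convexity, at each step of the run,
$$\mathbb E\big[e^{-\lambda w_tz_t}\big]\le\mathbb E\big[1-w_t+w_te^{-\lambda z_t}\big]=1-\frac1A+\frac1A\,\mathbb E_{s,x,b_t}\big[e^{-\lambda(r-\theta+h(s')-h(s))}\big]\le1.$$
Thus $\exp(-\lambda\langle x,Z_s\rangle/A)$ is a supermartingale during the run. By Ville's inequality, the cut that ends the run removes $x$ with probability at most $e^{-\lambda L/A}=\delta/(AT)$.

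There are at most $T$ runs in total. So with probability at least $1-\delta$, no protected run removes any $x_{s,a}$.

On this event, consider a test with $\theta\le J-7R/T$. At every state $s\in\arg\max(g^*-h)$, the volume of $K_s$ stays at least $\xi^{A-1}$, so the phase cannot end there. Hence $g^*$ is never removed from $\mathcal C$, and $\theta$ is not refuted. ∎

### 5.5 Proof of Lemma 5

Let $d_1=1$ and $d_{j+1}=cd_j^2$, so that $\lambda=1/d_S$. Since $c\ge2$, we have $d_{j+1}-d_j\ge cd_j^2/2$.

**Step 1: a potential of uncontrolled span.** Choose $\gamma$ with $(1-\gamma)V_\gamma\ge J^*-\epsilon$ at every state. Let $\mu^0$ be an optimal stationary policy for this discount, and let $h^0=\gamma V_\gamma$. Shapley's equation gives
$$\mathbb E_{s,\mu_s^0,b}[r-J^*+h^0(s')-h^0(s)]\ge-\epsilon\qquad\text{for all }s,b.$$
Number the states so that $h^0(1)\le\dots\le h^0(S)$. We call $h^0(j+1)-h^0(j)$ the $j$-th *gap*.

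**Step 2: shortening all gaps but the last.** Define $h^1$ by capping the $j$-th gap at $d_{j+1}-d_j$ for $j\le S-2$, and keeping the last gap unchanged. Then $h^1(i)-h^1(1)\le d_i-1$ for $i<S$.

For $i<S$, let $\mu_i^1$ play uniformly with probability $\epsilon/d_i$ and follow $\mu_i^0$ otherwise. Let $\mu_S^1=\mu_S^0$. With $z=r-J^*+h^1(s')-h^1(i)$, we claim that
$$\mathbb E_{i,\mu_i^1,b}[z]\ge-2\epsilon\qquad\text{for all }i,b.\tag{6}$$

For $i=S$, all increments have weakly increased, so (6) holds. For $i<S$, we always have $z\ge-d_i$. Fix $b$ and distinguish two cases.

- *No action can cross a shortened gap upward.* Then every possible increment has weakly increased. So $\mathbb E[z]\ge-\epsilon-(\epsilon/d_i)d_i=-2\epsilon$.
- *Some action can cross a shortened gap $j\ge i$.* Under $\mu_i^1$, this crossing has probability at least $p\epsilon/(Ad_i)=2/(cd_i)$. When it occurs, $z\ge-d_i+cd_j^2/2$. So $\mathbb E[z]\ge-d_i+d_j^2/d_i\ge0$.

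**Step 3: the last gap.** This gap may be of order $1/\lambda$ or larger, so we cannot linearize the exponential across it. We choose its new length so that a fall across it costs no more than before. Extra exploration then makes up for the reduced gain from a climb.

Write $d=d_{S-1}$. Then $\lambda d^2=1/c\le\epsilon/2$ and $\lambda d\le1/2$. Let $G$ be the last gap, and decompose $h^1=f+G\,\mathbf 1_S$, where $sp(f)\le d-1$. Define
$$g=\min(G,1/\lambda),\qquad h=f+\frac{\log(1+\lambda g)}\lambda\,\mathbf 1_S.$$
Then $sp(h)\le d+1/\lambda\le2/\lambda$. Set
$$y=r-J^*+f(s')-f(s),\qquad X=e^{-\lambda(r-J^*+h(s')-h(s))}.$$
Since $|y|\le d$,
$$e^{-\lambda y}\le1-\lambda y+\lambda^2d^2,\qquad 1-\lambda d\le e^{-\lambda y}\le1+2\lambda d.\tag{7}$$
It suffices to find, at each state, a mixed action with $\mathbb E[X]\le1+6\lambda\epsilon$ against every $b$.

*State $s=S$.* Play $\mu_S^1$ and let $q=\Pr(s'\ne S)$. Here $y\le1$, so (6) gives $qg\le qG\le\mathbb E[y]+2\epsilon\le3$. We have $X=e^{-\lambda y}(1+\lambda g\mathbf 1\{s'\ne S\})$. By (7),
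$$\mathbb E[X]\le1-\lambda\mathbb E[y]+\lambda^2d^2+\lambda qg(1+2\lambda d)\le1+2\lambda\epsilon+7\lambda^2d^2\le1+6\lambda\epsilon.$$

*States $s<S$.* Let $\eta=\epsilon/d$. Let $\mu$ play uniformly with probability $\eta$ and follow $\mu_s^1$ otherwise. Here
$$X=e^{-\lambda y}\big(1-\lambda g'\mathbf 1\{s'=S\}\big),\qquad g'=\frac g{1+\lambda g}.$$
Let $q$ and $q'$ be the probabilities of $s'=S$ under $\mu_s^1$ and $\mu$, and put $m=\min(qG,d)$. By (6) and $y\ge-d$,
$$\mathbb E_{s,\mu_s^1,b}[y]+m\ge-2\epsilon.\tag{8}$$

We claim that $q'g'\ge(1-\eta)m$. This is clear if $m=0$. Otherwise $G>0$ and some action reaches $S$ against $b$, so
$$q'\ge(1-\eta)q+\frac{\eta p}A=(1-\eta)q+2\lambda d.$$
Also $1/g'=1/g+\lambda\le1/G+2\lambda$. Therefore $(1-\eta)m/g'\le(1-\eta)q+2\lambda d\le q'$, as claimed.

Combining the claim with (7) and (8),
$$\begin{aligned}\mathbb E_{s,\mu,b}[X]&\le1-\lambda\mathbb E_{s,\mu,b}[y]+\lambda^2d^2-\lambda(1-\lambda d)(1-\eta)m\\&\le1-\lambda(1-\eta)\big(\mathbb E_{s,\mu_s^1,b}[y]+m\big)+\lambda\eta d+2\lambda^2d^2\\&\le1+4\lambda\epsilon.\end{aligned}$$
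Since $1+6\lambda\epsilon\le e^{6\lambda\epsilon}$, the potential $h$ is a $(J^*-6\epsilon,\lambda)$-certificate. ∎

## 6 Conclusion

In every finite zero-sum stochastic game, a learner with the right budget matches the high-probability regret of an informed player, up to a factor polynomial in $S$, $A$ and $\log T$. Ignorance of the game and of the opponent's actions therefore does not change the exponent. That exponent is rational, and its largest value over games with $S$ states is $1-2^{1-S}$.

Three questions remain. We do not know whether Theorem 1 can be achieved in time polynomial in $S$ and $A$, or what the best factor in place of $S^3A^2$ is. We also do not know whether one algorithm without a budget can attain the exponent of each fixed game asymptotically. The example in Section 4.1 excludes only a guarantee that is uniform over games.

## A Appendix

### A.1 Proof of Corollary 1

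For a nonempty set $\mathcal U\subseteq\mathcal S$, consider the game in which every state outside $\mathcal U$ is made absorbing with reward $1$. Its nonzero transition probabilities are still at least $p$. Its finite-horizon values are at least the original ones, so its smallest limit value is at least $\min_{s\in\mathcal U}v(s)$. Theorems 1 and 2(a) apply to this game.

As long as $s_1,\dots,s_n\in\mathcal U$, the first $n$ steps in the two games can be coupled to coincide. So, except with probability $2^{-S}\delta$, the stated inequality holds for all such $n$ with benchmark $\min_{s\in\mathcal U}v(s)$. Take a union bound over $\mathcal U$, and then choose $\mathcal U=\{s_1,\dots,s_n\}$. ∎

### A.2 Proof of Corollary 2

If $T<D$, the budget is $T$ and sustainability is trivial. Otherwise, let $\lambda=1/(2\sqrt{DT})\le1/(2D)$ and $u=1-\lambda h^*\in[1/2,1]^{\mathcal S}$. With $y=r-J^*\in[-1,1]$, under $\mu_s^*$ and any $b$,
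$$\mathbb E[e^{-\lambda y}u(s')]\le\mathbb E\big[(1-\lambda y+\lambda^2)(1-\lambda h^*(s'))\big]\le u(s)+2\lambda^2D\le u(s)\,e^{4\lambda^2D}.$$
So $-\lambda^{-1}\log u$ is a $(J^*-4\lambda D,\lambda)$-certificate of span at most $1/\lambda$. Lemma 1(i) gives sustainability with budget $4\lambda DT+2/\lambda=6\sqrt{DT}$. Now apply Theorem 1. ∎

### A.3 Proof of Lemma 6

Choose $n\ge1$ and bits $\beta_1,\dots,\beta_n$ such that the recursion $\kappa_{n+1}=1$, $\kappa_j=(\kappa_{j+1}+\beta_j)/2$ gives $\kappa_1=\kappa$. This is possible because $\kappa_1=2^{-n}+\sum_j\beta_j2^{-j}$.

The states are $0,\dots,n+1$, and state $n+1$ is absorbing. Each player has actions $1$ and $2$. Rewards are $1/2$ unless stated otherwise.

| State | Pair $(1,1)$ | Pair $(2,2)$ | Unequal actions |
|---|---|---|---|
| $0$ | stay | go to $1$ | stay, reward $0$ |
| $1\le j\le n$, $\beta_j=0$ | go to $j+1$ | stay, reward $1$ | go to $j-1$ |
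| $1\le j\le n$, $\beta_j=1$ | go to $j+1$ | go to $n+1$ | go to $j-1$ |

Let $g_j=h(j)-h(j-1)$, and set
$$z=r-\tfrac12+\epsilon+h(s')-h(s),\qquad \varphi(z)=\frac{1-e^{-\lambda z}}\lambda.$$
The potential $h$ is a $(\frac12-\epsilon,\lambda)$-certificate exactly when the $2\times2$ matrix $\varphi(z)$ has nonnegative value at every state. A matrix with diagonal entries $m_1,m_2$ and both off-diagonal entries equal to $-m<0$ has nonnegative value exactly when $m_1,m_2>0$ and $m_1m_2\ge m^2$.

*Upper bound.* Take
$$g_{n+1}=\frac1{2\lambda},\qquad g_j=\frac{\lambda^{-\kappa_j}}{288(n+1)}\ \ (j\le n),\qquad\epsilon=\frac{36}{g_1}.$$
Then $sp(h)\le1/\lambda$, and $|\lambda z|\le2$ for small $\lambda$. In this range, $\varphi(z)\ge z/3$ for $z\ge0$ and $\varphi(z)\ge4z$ for $z\le0$. It therefore suffices to have
$$\frac{\epsilon g_1}9\ge4\ \text{ at state }0,\qquad\frac{g_{j+1}\lambda^{-\beta_j}}{18}\ge16g_j^2\ \text{ at state }j.$$
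Both inequalities hold. Letting $\lambda\to0$ in Lemma 1(i) shows that $v\ge1/2$ everywhere. Since $v(n+1)=1/2$, we get $J^*=1/2$ and $\varepsilon(\lambda)=O(\lambda^\kappa)$.

*Lower bound.* Take a certificate with $\epsilon\le1/4$ and span at most $4/\lambda$. Since $\varphi(z)\le z$, the matrices $z$ also have nonnegative value. At state $j$, this forces either $g_j\le\epsilon$ or
$$(g_j-\epsilon)^2\le5\lambda^{-\beta_j}(g_{j+1}+\epsilon).$$
Starting from $g_{n+1}\le4/\lambda$, downward induction gives $g_j\le C_j\lambda^{-\kappa_j}$ for constants $C_j$. At state $0$, it forces $\epsilon(g_1+\epsilon)\ge1/16$. Hence $\varepsilon(\lambda)=\Omega(\lambda^\kappa)$. ∎
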